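# A SHARP SMOOTHNESS THRESHOLD FOR THE WORST-CASE VARIANCE OF THE LIMIT IN DOUBLE INERTIAL STOCHASTIC FORWARD-BACKWARD-FORWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double inertial stochastic relaxed forward-backward-forward (DI-SRIFBF) algorithm of Gibali, Ogwo and Shehu converges weakly to a random solution of a monotone inclusion. We determine how random this solution can be. Fix an admissible constant step size $\lambda$ and relaxation, summable inertia, and batch sizes with summable reciprocals. Consider, in all dimensions, problems with oracle variance at most $\sigma^2$ and initial distance at most $D$ whose $L$-Lipschitz operator has a Jacobian with concave modulus of continuity $L\omega$, where $\omega\le 2$. We prove that the worst-case standard deviation of the limit lies between $cR(cD)$ and $CR(CD)$, where $\int_{\lambda\sigma}^{R(D)}r\,\omega(r)^{-2}\,dr=D^2$ and $c,C$ depend only on $\lambda L$ and the other parameters of the algorithm. It therefore vanishes with the noise if and only if $\int_0^1 r\,\omega(r)^{-2}\,dr=\infty$. Lipschitz Jacobians satisfy this condition. Log-Lipschitz Jacobians and Hölder Jacobians of exponent below one do not. The examples, which depend on $\sigma$, are smooth finite-dimensional variational inequalities over a subspace with additive scalar Gaussian noise.

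**Keywords.** Stochastic forward-backward-forward splitting; double inertia; monotone inclusion; reproducibility; Osgood condition; lower bound.

## 1. Introduction

Given a maximally monotone operator $A$ on a separable real Hilbert space $\mathcal H$ and a monotone $L$-Lipschitz operator $V=\mathbb E[V_\xi]$ that can only be sampled, we study the inclusion

$$0\in(A+V)(x^*).\tag{1.1}$$

Its solution set $S$ is nonempty throughout. When $S$ has more than one point, two runs of a convergent stochastic method may select different solutions. We ask whether larger batches make them agree.

**Stochastic splitting.** Tseng's forward-backward-forward (FBF) method [13] was extended to mini-batch oracles by Boţ *et al.* [5], and Cui *et al.* [7] added relaxation and inertia. Gibali, Ogwo and Shehu [8] introduced a second inertial step. Their Theorem 4.8 gives almost sure weak convergence to an $S$-valued random variable $x_\infty$, without information on its distribution. If the exact iteration were nonexpansive, the variance of $x_\infty$ would be at most a constant times the sum of the mini-batch variances. The FBF map is only quasi-nonexpansive, so this argument is unavailable.

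**Reproducibility and stability.** Ahn *et al.* [1] measure reproducibility in convex minimization by the mean squared distance between independent runs, which is twice the variance. Attia and Koren [2] showed that Nesterov's method can amplify perturbations exponentially. For the extragradient method, Boob and Guzmán [4] proved nonexpansiveness up to an additive error. Zhang *et al.* [15] bounded the squared deviation of its $\varepsilon$-accurate averaged outputs by $O(\min\{\delta^2e^{1/\varepsilon},\delta^2+\varepsilon^{-2},D^2\})$, where $\delta$ is the initialization error and $D$ the diameter. This estimate becomes trivial as the horizon grows.

**Smoothness of the Jacobian.** Golowich *et al.* [9] assumed a Lipschitz Jacobian to obtain the last-iterate rate of the extragradient method. Gorbunov, Loizou and Gidel [10] removed that assumption. For the variance of the FBF limit, the regularity of the Jacobian turns out to decide the answer.

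**Gaps and our contributions.** The works above do not determine when the selected solution is stable over an infinite horizon. We settle this for DI-SRIFBF started with zero velocity, in the worst case over all dimensions, for every parameter choice covered by [8, Theorem 4.8]. This includes stochastic FBF without inertia.

1. **Matching bounds.** Suppose $\|V'(x)-V'(y)\|\le L\omega(\|x-y\|)$ for a modulus $\omega$ as in Section 2. Up to constant factors in $R$ and $D$, the worst-case standard deviation $R$ of $x_\infty$ is given by
$$\int_{\lambda\sigma}^{R}\frac{r\,dr}{\omega(r)^2}=D^2$$
(Theorems 4.3 and 5.5).

2. **An exact threshold.** This standard deviation tends to zero with $\sigma$ if and only if $\int_0^1 r\,\omega(r)^{-2}dr=\infty$. Otherwise it has a positive lower bound that is independent of the noise level, relaxation, inertia and batch schedule (Corollary 6.1).

3. **Standard smoothness classes.** For $\omega(r)=\min\{Hr,2\}$, sufficiently small noise is amplified in the worst case by $e^{\Theta(H^2D^2)}$, up to constants. For Hölder moduli we find the worst-case standard deviation up to a constant factor. For $\omega(r)=r\log^p(1/r)$, the threshold is $p=1/2$ (Corollary 6.2).

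**Technical highlights.** The upper bound is an Osgood–Bihari comparison [3, 11] in which the accumulated squared residual plays the role of time. The same integral occurs in the Watanabe–Yamada uniqueness condition for multidimensional stochastic differential equations [14]. There it restricts the diffusion coefficient, whereas the noise in our examples is additive.

The lower bound uses slow rotations, as in [9]. FBF evaluates $V$ slightly outside the feasible set, so the rate at which it damps a rotation depends on the Jacobian in infeasible directions. We let one coordinate control this rate and record the result in a second coordinate. This turns a displacement $r$ into one of order $2r$ and uses an initial distance of order $r/\omega(r)$. The squared distances add along a chain of such stages, which produces the integral.

**Organization.** Sections 2 and 3 define the problem class and the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives the threshold, and Section 7 lists the remaining questions.

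## 2. Preliminaries

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,2]$ such that $\omega(r)/r$ is nonincreasing. We put $\omega(0)=0$. Every positive nondecreasing concave function bounded by $2$ qualifies. The bound $2$ loses nothing, since $\|V'\|\le L$. For $t,D>0$, define $R_\omega(t,D)>t$ by

$$\int_t^{R_\omega(t,D)}\frac{r\,dr}{\omega(r)^2}=D^2.\tag{2.1}$$

We allow $t=0$ when the integral converges at zero.

**Stochastic framework.** We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\mathcal F_k$ is generated by the samples of iterations $0,\dots,k$.

**Assumption 2.1 (Problem class).** *The operators $A,V$ are as in (1.1), and:*

1. *$V$ is continuously differentiable and $\|V'(x)-V'(y)\|\le L\omega(\|x-y\|)$ for all $x,y$;*
2. *$\mathbb E[V_\xi(x)]=V(x)$ and $\mathbb E\|V_\xi(x)-V(x)\|^2\le\sigma^2$ for all $x$;*
3. *the deterministic starting point satisfies $\operatorname{dist}(x_0,S)\le D$.*

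**Inequalities.** For $r>0$ and $t\ge0$, the definition of a modulus gives

$$\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}.\tag{2.2}$$

Consequently,

$$\mathbb E\,\omega(\|X\|)^2\le2\omega(r)^2\quad\text{whenever }\|X\|_2\le r.\tag{2.3}$$

Since $r/\omega(r)$ is nondecreasing and $\log2>1/2$,

$$\frac{r^2}{\omega(r)^2}\le2\int_t^{2t}\frac{s\,ds}{\omega(s)^2}\qquad(0<r\le t).\tag{2.4}$$

We also use two classical facts. By the Robbins–Siegmund lemma [12], if nonnegative adapted variables satisfy $\mathbb E[u_{k+1}\mid\mathcal G_k]\le u_k+w_k$ and $\sum w_k<\infty$ a.s., then $u_k$ converges a.s. By Opial's lemma, a sequence converges weakly to a point of $S$ if its distance to each point of $S$ converges and all its weak cluster points lie in $S$.

## 3. The DI-SRIFBF Algorithm and Its Limit

**Algorithm 1 (DI-SRIFBF [8]).** Set $p_{-1}=x_{-1}=x_0$. For $k\ge0$, compute

$$\begin{aligned}
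p_k&=x_k+\beta_k(x_k-x_{k-1}),& y_k&=p_k+\gamma_k(p_k-p_{k-1}),\\
z_k&=J_{\lambda A}(y_k-\lambda\mathcal V_k),& x_{k+1}&=(1-\rho)y_k+\rho\big(z_k-\lambda(\mathcal W_k-\mathcal V_k)\big).
\end{aligned}$$

Here $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$. The estimators $\mathcal V_k=V(y_k)+e_k^y$ and $\mathcal W_k=V(z_k)+e_k^z$ are averages over two fresh independent batches of size $m_k$.

**Assumption 3.1 (Parameters).** *The parameters are deterministic, with $\lambda>0$, $\rho\in(0,2)$ and $\beta_k,\gamma_k\in[0,1)$. Writing $\ell=\lambda L$,*

$$\ell^2+2|1-\rho|\ell\le\tfrac34(2-\rho),\qquad\sum_k(\beta_k+\gamma_k)<\infty,\qquad\sum_k\frac1{m_k}<\infty.$$

This assumption is in force from now on. Its first inequality is the step-size restriction (4.2) of [8]. It implies $\ell<1$ and then, considering $\rho\le1$ and $\rho>1$ separately,

$$\rho\ell^2+2(1-\rho)_+\ell\le\tfrac34(2-\rho).\tag{3.1}$$

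The quantity of interest is

$$\mathrm{SD}_\omega(\sigma,D)=\sup\|x_\infty-\mathbb Ex_\infty\|_2,$$

where the supremum is over all spaces, operators, oracles and starting points satisfying Assumption 2.1. Lemma 4.2 shows that it is well defined.

**Remark 3.2 (Normalization and constants).** Replacing $(A,V,\sigma)$ by $(\lambda A,\lambda V,\lambda\sigma)$, we take $\lambda=1$ and $L=\ell$ in all lemmas and proofs. Theorems and corollaries are stated for general $\lambda$. Unless specified otherwise, $c,C,C_1,\dots$ are positive constants depending only on $\ell,\rho,(\beta_k),(\gamma_k),(m_k)$.

**Inertial bounds.** For any sequence $(v_k)$, with $v_{-2}=v_{-1}=v_0$ and $\beta_{-1}=0$, put

$$\hat v_k=v_k+(\beta_k+\gamma_k+\beta_k\gamma_k)(v_k-v_{k-1})-\gamma_k\beta_{k-1}(v_{k-1}-v_{k-2}).$$

Thus $y_k=\hat x_k$. Let $\iota_k=2(\beta_k+\gamma_k)$ and $\Gamma=\prod_k(1+8\iota_k)<\infty$. Then

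$$\|\hat v_k-v_k\|\le\iota_k\max\{\|v_k-v_{k-1}\|,\|v_{k-1}-v_{k-2}\|\}.\tag{3.2}$$

**Lemma 3.3 (Summable inertia).** *Let $(v_k)$ lie in a normed space, let $N\le\infty$, and let $b\ge0$.*

1. *$\|\hat v_k\|\le(1+2\iota_k)\max_{i\le k}\|v_i\|$.*
2. *If $v_0=0$ and $\|v_{k+1}\|\le\theta\|\hat v_k\|+b$ for $k<N$, where $0\le\theta<1$, then $\|v_k\|,\|\hat v_k\|\le\Gamma b/(1-\theta)$ for $k\le N$.*
3. *If $\|v_{k+1}-\hat v_k\|\le b$ for $k<N$, then $\|v_k-v_{k-1}\|\le\Gamma b$ and $\|\hat v_k-v_k\|\le\Gamma b\,\iota_k$ for $k\le N$.*
4. *Suppose $v_{k+1}=M\hat v_k$ for $T\le k<N$, where $M$ is linear and $\|M\|\le\theta\in[1/2,1]$. If $\|v_i\|\le b$ for $T-2\le i\le T$, then*
$$\|\hat v_k-M^{k-T}v_T\|\le8\Gamma b\,\theta^{k-T}\sum_{i\ge T}\iota_i\qquad(T\le k\le N).$$

*Proof.* Part 1 follows from (3.2). For part 2, induction using part 1 bounds $\max_{i\le k}\|v_i\|$ by $b(1-\theta)^{-1}\prod_{i<k}(1+2\iota_i)$. For part 3, induction using (3.2) bounds $\max_{i\le k}\|v_i-v_{i-1}\|$ by $b\prod_{i<k}(1+\iota_i)$.

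For part 4, let $b_k=b\prod_{T\le i<k}(1+8\iota_i)$. If $\|v_i\|\le b_k\theta^{i-T}$ for $T-2\le i\le k$, then $\|\hat v_k-v_k\|\le8\iota_kb_k\theta^{k-T}$. Hence the same hypothesis holds at $k+1$. The claim now follows from

$$\hat v_k-M^{k-T}v_T=\sum_{i=T}^kM^{k-i}(\hat v_i-v_i).\qquad\square$$

## 4. Stability Analysis

Assumption 2.1 holds throughout this section. Put $\delta_k=\sigma^2/m_k$ and $d_k=y_k-z_k$. The algorithm gives

$$g_k:=d_k-V(y_k)+V(z_k)-e_k^y\in(A+V)(z_k),\qquad x_{k+1}=y_k-\rho(g_k+e_k^z).\tag{4.1}$$

We first compare a noisy step with an exact step taken from another point.

**Lemma 4.1 (Two-point inequality).** *Fix $\bar y\in\mathcal H$ and set*

$$\bar z=J_A(\bar y-V(\bar y)),\quad\bar d=\bar y-\bar z,\quad\bar g=\bar d-V(\bar y)+V(\bar z),\quad\bar x_+=\bar y-\rho\bar g.$$

*Then*

$$\mathbb E\Big[\|x_{k+1}-\bar x_+\|^2+\tfrac{\rho(2-\rho)}8\|d_k-\bar d\|^2\,\Big|\,\mathcal F_{k-1}\Big]\le\|y_k-\bar y\|^2+C\|\bar d\|^2\omega(\|y_k-\bar y\|)^2+C\delta_k.$$

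*Proof.* Let $p=d_k-\bar d$ and $v=V(z_k+p)-V(z_k)$. Since $z_k+p=y_k-\bar d$, we have $g_k-\bar g=p-v-f$, where

$$f=e_k^y+\big[V(y_k)-V(y_k-\bar d)\big]-\big[V(\bar y)-V(\bar y-\bar d)\big].\tag{4.2}$$

Integrating $V'$ along the two parallel segments gives

$$\|f\|\le\|e_k^y\|+\ell\|\bar d\|\,\omega(\|y_k-\bar y\|).$$

Monotonicity of $A+V$ and the identity $y_k-\bar y=z_k-\bar z+p$ yield

$$\begin{aligned}
&\|y_k-\bar y-\rho(g_k-\bar g)\|^2-\|y_k-\bar y\|^2\\
&\quad\le-2\rho\langle p-v-f,p\rangle+\rho^2\|p-v-f\|^2\\
&\quad\le-\rho\big[(2-\rho)\|p\|^2-2(1-\rho)\langle p,v\rangle-\rho\|v\|^2\big]+20\|f\|\|p\|+4\|f\|^2.
\end{aligned}$$

We have $\langle p,v\rangle\ge0$ and $\|v\|\le\ell\|p\|$. By (3.1), the bracket is at least $(2-\rho)\|p\|^2/4$. Young's inequality therefore bounds the last line by $-\rho(2-\rho)\|p\|^2/8+C\|f\|^2$. Finally, $e_k^z$ is centered given $\mathcal F_{k-1}$ and the first batch, so it contributes at most $\rho^2\delta_k$. $\square$

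The convergence assertion in the next lemma is [8, Theorem 4.8]. We include a proof because we need the accompanying estimates and do not require monotone inertial sequences.

**Lemma 4.2 (Residual sum and convergence).** *For every $x^*\in S$,*

$$\sup_k\|x_k-x^*\|_2^2+\sum_k\|d_k\|_2^2\le C\big(\|x_0-x^*\|^2+\sigma^2\big).\tag{4.3}$$

*Moreover, $x_k$ converges weakly a.s. to a square-integrable $S$-valued variable $x_\infty$.*

*Proof.* Apply Lemma 4.1 with $\bar y=x^*$, so that $\bar d=0$ and $\bar x_+=x^*$. Lemma 3.3(1), used in $L^2$, gives

$$\max_{i\le k+1}\|x_i-x^*\|_2^2\le(1+2\iota_k)^2\max_{i\le k}\|x_i-x^*\|_2^2+C\delta_k.$$

This bounds the supremum. By (3.2),

$$\mathbb E\big|\|y_k-x^*\|^2-\|x_k-x^*\|^2\big|\le C\iota_k\big(\|x_0-x^*\|^2+\sigma^2\big).$$

Summing Lemma 4.1 now proves (4.3), and the Robbins–Siegmund lemma shows that $\|x_k-x^*\|$ converges a.s. Using a countable dense subset of $S$, as in [6], this holds simultaneously for all $x^*\in S$.

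The variables $d_k$, $e_k^y$ and $y_k-x_k$ have summable second moments, so they tend to zero a.s. Thus $g_k\to0$ and $z_k-x_k\to0$. Since $A+V$ is maximally monotone, every weak cluster point is in $S$. Opial's lemma gives convergence, and Fatou's lemma gives square integrability. $\square$

**Theorem 4.3 (Upper bound).** *Under Assumptions 2.1 and 3.1, let $(\bar x_k)$ be the run from $x_0$ with exact evaluations. Then*

$$\sup_k\|x_k-\bar x_k\|_2\le CR_\omega(\lambda\sigma,CD).$$

*Consequently, $\mathrm{SD}_\omega(\sigma,D)\le CR_\omega(\lambda\sigma,CD)$ for every modulus $\omega$ and all $\sigma,D>0$.*

*Proof.* Bars denote quantities of the exact run. By (4.3) with zero noise, $\sum_k\|\bar d_k\|^2\le CD^2$. Put

$$\Pi_k=\prod_{i<k}(1+2\iota_i)\le\Gamma,\qquad t_k=\Pi_k^{-1}\max_{i\le k}\|x_i-\bar x_i\|_2.$$

Lemma 3.3(1) gives $\|y_k-\bar y_k\|_2\le\Pi_{k+1}t_k$. Hence Lemma 4.1, (2.2) and (2.3) imply

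$$t_0=0,\qquad t_{k+1}^2\le t_k^2+C_1\|\bar d_k\|^2\omega(t_k)^2+C_1\delta_k.\tag{4.4}$$

Choose $C_2\ge1$ with $C_1\sum_k\delta_k\le C_2^2\sigma^2$, and define $R_k\ge\sigma$ by

$$\int_\sigma^{R_k}\frac{r\,dr}{\omega(r)^2}=C_1\sum_{i<k}\|\bar d_i\|^2.$$

Since $\omega$ is nondecreasing, $R_{k+1}^2\ge R_k^2+2C_1\|\bar d_k\|^2\omega(R_k)^2$. We claim that

$$t_k^2+C_1\sum_{i\ge k}\delta_i\le C_2^2R_k^2.$$

This holds at $k=0$. If it holds at $k$, then $\omega(t_k)\le C_2\omega(R_k)$ by (2.2), and (4.4) gives it at $k+1$.

Since $R_k\le R_\omega(\sigma,CD)$, the first assertion follows. Weak lower semicontinuity of the norm and Fatou's lemma give

$$\|x_\infty-\mathbb Ex_\infty\|_2\le\|x_\infty-\bar x_\infty\|_2\le\liminf_k\|x_k-\bar x_k\|_2,$$

which proves the second. $\square$

## 5. A Matching Lower Bound

The noise will act on one coordinate $s_0$. A chain of $n$ stages will pass its eventual sign to coordinates $s_1,\dots,s_n$, doubling the scale each time. We identify $\mathbb C$ with the Euclidean plane.

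**A monotone building block.** Fix a smooth odd function $\phi:\mathbb R\to[-1,1]$ with $\phi(t)=1$ for $t\ge1/2$.

**Lemma 5.1 (Smooth monotone extension).** *For each $\Lambda\ge4$ there are constants $K\ge3$ and $B$, and $C^\infty$ monotone maps $F^\varsigma$ on $\mathbb R\times\mathbb C$ for $\varsigma\in\{-1,0,1\}$, whose first and second derivatives are bounded by $B$ and which satisfy*

$$F^\varsigma(t,v)=\big(|v|^2t,\ (K+\varsigma\phi(t))v\big)\qquad(|t|,|v|\le\Lambda).\tag{5.1}$$

*Proof.* Take smooth compactly supported maps $\chi:\mathbb C\to\mathbb C$ and $\chi_0:\mathbb R\to\mathbb R$ with $\chi(v)=v$ for $|v|\le\Lambda$ and $\chi_0(t)=1$ for $|t|\le\Lambda+1$. Let $\psi$ be smooth and nondecreasing, zero on $[-\Lambda,\Lambda]$, with $\psi'(t)=1$ for $|t|\ge\Lambda+1$. Define

$$F^\varsigma(t,v)=\chi_0(t)\big(|\chi(v)|^2t,\ \varsigma\phi(t)\chi(v)\big)+K\big(\psi(t),v\big).$$

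Only monotonicity needs checking. Where $|t|\ge\Lambda+1$, the second summand has Jacobian $K\,\mathrm{Id}$, which dominates that of the first for large $K$. Where $|t|<\Lambda+1$, the quadratic form of the Jacobian in a direction $(\dot t,\dot v)$ is at least

$$|\chi(v)|^2\dot t^2-C_\Lambda|\chi(v)||\dot t||\dot v|+(K-C_\Lambda)|\dot v|^2,$$

with $C_\Lambda$ independent of $K$. This is nonnegative when $K\ge C_\Lambda+C_\Lambda^2/4$. $\square$

**The random sign.** Let $\bar\xi_k,\bar\xi_k'$ be the two batch means of standard Gaussian samples at iteration $k$. Define the scalar walk

$$w_0=0,\qquad w_{k+1}=\hat w_k-\rho\bar\xi_k'.$$

**Lemma 5.2 (Seed event).** *There are $c_*\in(0,1]$, $\Lambda_1\ge4$ and $k_0$, depending only on the parameters, such that each event*

$$E_\pm=\big\{\pm w_k\ge c_*\text{ and }\pm\hat w_k\ge c_*\ \ \forall k\ge k_0\big\}\cap\big\{|\hat w_k|+|\bar\xi_k|\le(\Lambda_1-1)c_*\ \ \forall k\big\}$$

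*has probability at least $1/4$.*

*Proof.* The walk is Algorithm 1 with $A=V=0$, so $w_k$ and $\hat w_k$ converge a.s. to some $w_\infty$. Also $\bar\xi_k\to0$ a.s.

By Lemma 3.3(3), the response of the linear recursion to a unit impulse at iteration $k$ has a limit within $\Gamma\sum_{i>k}\iota_i$ of $1$. For large $k$, it follows that $w_\infty$ is a nonzero multiple of $\bar\xi_k'$ plus an independent variable. Thus $w_\infty$ has no atom, and symmetry gives $\mathbb P(\pm w_\infty>0)=1/2$. Choose $c_*$ small, and then $k_0$ and $\Lambda_1$ large. $\square$

**The instance.** Fix $\omega$, $\sigma>0$ and an integer $n\ge0$. Put $\Lambda_j=4$ for $j\ge2$, and let $K_j,B_j,F_j^\varsigma$ be given by Lemma 5.1 for $\Lambda_j$. Set

$$a=\frac\ell2,\qquad r_j=2^{j-1}c_*\sigma,\qquad\kappa_j=\min\Big\{\frac{\ell}{16B_j},\frac{a^2}{2K_j+2}\Big\},\qquad\epsilon_j=\kappa_j\omega(r_j).$$

For $\varsigma=\pm1$, abbreviated to $\pm$ in superscripts, define

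$$q_j^\varsigma=1+a^2-\epsilon_j(K_j+\varsigma),\qquad\mu_j^\varsigma=2K_j+2-\rho-\frac{2a^2}{q_j^\varsigma},$$

$$G_j=\frac1{\mu_j^+}-\frac1{\mu_j^-},\qquad D_j=\frac{r_{j+1}}{G_j}.$$

The numbers $\mu_j^\pm$ will be the damping rates of two rotations with initial amplitude $D_j$. We have $1\le q_j^\pm\le1+a^2$, $4\le\mu_j^\pm\le2K_j+2$, and $\mu_j^--\mu_j^+=4a^2\epsilon_j/(q_j^+q_j^-)\ge a^2\epsilon_j$. Therefore

$$\frac{a^2\kappa_j\,\omega(r_j)}{(2K_j+2)^2}\le G_j\le\frac14.\tag{5.2}$$

The space is $\mathbb R^{9n+1}$, with real coordinates $s_0,\dots,s_n$ and complex coordinates $u_j^\pm,h_j^\pm$ for $1\le j\le n$. Let $A$ be the normal cone of the subspace

$$Z=\{h_j^+=h_j^-=0\text{ for all }j\},$$

so that $J_A$ is the orthogonal projection onto $Z$.

For a small $\nu\in(0,1)$, put $\nu_j=\nu^{4^j}$ for $j\ge0$. Let $V$ be the sum, over $1\le j\le n$ and $\varsigma=\pm1$, of the following three maps. Each takes values in the listed coordinates and is zero in all others.

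| Map | Coordinates | Value |
|---|---|---|
| rotation | $(u_j^\varsigma,h_j^\varsigma)$ | $(\mathrm i\nu_ju_j^\varsigma+ah_j^\varsigma,\ -au_j^\varsigma)$ |
| gate | $(s_{j-1},h_j^\varsigma)$ | $\epsilon_jr_jF_j^\varsigma(s_{j-1}/r_j,\ h_j^\varsigma/r_j)$ |
| counter | $(s_j,u_j^\varsigma)$ | $\nu_j^2D_jF_j^0(s_j/D_j-\varsigma,\ u_j^\varsigma/D_j)$ |

The oracle adds $\sigma\xi$, with $\xi\sim\mathcal N(0,1)$, to the $s_0$-component of $V$. The starting point has $u_j^\pm=D_j$ and all other coordinates zero.

**Lemma 5.3 (Admissibility).** *For sufficiently small $\nu$, the operator $V$ is smooth, monotone and $\ell$-Lipschitz, and it satisfies Assumption 2.1(1). Moreover, $0\in S$ and*

$$\|x_0\|^2\le\sum_{j=1}^nC^{(j)}\frac{r_j^2}{\omega(r_j)^2},\tag{5.3}$$

*where $C^{(1)}$ depends only on the parameters, and $C^{(j)}=C_\ell$ depends only on $\ell$ for $j\ge2$.*

*Proof.* Every summand is smooth and monotone. The rotations form a skew linear map of norm at most $a+\nu$.

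Each gate has Jacobian of norm at most $\epsilon_jB_j\le\ell/8$. Between points at distance $t$, this Jacobian changes by at most

$$\epsilon_jB_j\min\{2,t/r_j\}\le2\kappa_jB_j\omega(t)\le\ell\omega(t)/8,$$

by (2.2). For a counter, the corresponding bounds are $\nu_j^2B_j$ and $2\nu_j^2B_j\omega(t)/\omega(D_j)$.

For a fixed sign, the gates act on disjoint sets of coordinates, and so do the counters. Hence, as $\nu\to0$, the Lipschitz constant of $V$ is at most $3\ell/4+o(1)$, and $V'$ has modulus at most $(\ell/4+o(1))\omega$.

Finally, $V(0)=0$ by (5.1), and $\|x_0\|^2=2\sum_jD_j^2$. Thus (5.2) gives (5.3). $\square$

**Dynamics of the chain.** Wherever (5.1) applies to all gates and counters, the components of $V$ are

$$\begin{aligned}
V^{u_j^\varsigma}&=(\mathrm i\nu_j+K_j\nu_j^2)u_j^\varsigma+ah_j^\varsigma,\\
V^{h_j^\varsigma}&=-au_j^\varsigma+\epsilon_j\big(K_j+\varsigma\phi(s_{j-1}/r_j)\big)h_j^\varsigma,\\
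V^{s_j}&=\nu_j^2D_j\sum_{\varsigma}\Big|\frac{u_j^\varsigma}{D_j}\Big|^2\Big(\frac{s_j}{D_j}-\varsigma\Big)+\frac{\epsilon_{j+1}s_j}{r_{j+1}^2}\sum_\varsigma|h_{j+1}^\varsigma|^2.
\end{aligned}\tag{5.4}$$

In the last line, the first sum is absent for $j=0$ and the second for $j=n$. A second subscript $k$ will denote a coordinate of $x_k$.

**Lemma 5.4 (Propagation of the sign).** *For sufficiently small $\nu$, on $E_\pm$ we have $\pm s_{n,k}\ge r_{n+1}/2$ for all large $k$. Consequently,*

$$\|x_\infty-\mathbb Ex_\infty\|_2^2\ge r_{n+1}^2/8.\tag{5.5}$$

*Proof.* We work on $E_+$. The symbols $O$ and $o$ refer to $\nu\to0$ with $n,\sigma,\omega$ and the parameters fixed. All estimates are uniform in $k$ and over $E_+$.

**Step 1 (A trapping region).** Let $N\le\infty$ be the first index $k$ at which one of the conditions

$$\hat s_{0,k}=\sigma\hat w_k,\qquad|\hat u_{j,k}^\pm|\le2D_j,\quad|\hat h_{j,k}^\pm|\le\nu_j^{1/2},\quad|\hat s_{j,k}|\le2r_{j+1}\quad(1\le j\le n)\tag{5.6}$$

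fails. They all hold at $k=0$.

For $k<N$ and small $\nu$, every argument of $F_j^\varsigma$ and $F_j^0$ at $y_k$ has absolute value at most $\Lambda_j-1$. Thus (5.4) holds at $y_k$, and the $u$- and $s$-components of $V(y_k)$ are $o(1)$. It follows that (5.4) also holds at $z_k$. For the coordinate $s_0$, this uses the bound on $|\hat w_k|+|\bar\xi_k|$ in $E_+$.

Put $T_j=\lceil\nu_j^{-3}\rceil$. We prove by induction on $j$ that the conditions with index $j$ in (5.6) hold for all finite $k\le N$, and that

$$\min\{s_{j,k},\hat s_{j,k}\}\ge r_{j+1}/2\qquad(T_j\le k\le N).\tag{5.7}$$

This will force $N=\infty$.

In the $u$- and $s$-coordinates, the update is $x_{k+1}=y_k-\rho\mathcal W_k$. Since $z_k\in Z$, we have $V^{s_0}(z_k)=0$ for $k<N$. Hence $s_{0,k}=\sigma w_k$ for $k\le N$. As $T_0\ge k_0$ for small $\nu$, the claim holds for $j=0$.

**Step 2 (The recursion of one stage).** Assume the claim for $j-1$. Write

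$$\varepsilon=\nu_j,\qquad\vartheta=\mathrm i+K_j\varepsilon,\qquad T=T_{j-1},$$

and introduce the scaled variables

$$U_k^\varsigma=\frac{u_{j,k}^\varsigma}{D_j},\qquad\eta_k^\varsigma=\frac{h_{j,k}^\varsigma}{a\varepsilon D_j},\qquad Q_k=\frac{s_{j,k}}{D_j}.$$

A tilde denotes the corresponding scaled coordinate of $z_k$. For $k<N$, equations (4.1) and (5.4) give

$$\begin{aligned}
\tilde U_k^\varsigma&=(1-\varepsilon\vartheta)\hat U_k^\varsigma-a^2\varepsilon\hat\eta_k^\varsigma,\\
U_{k+1}^\varsigma&=\hat U_k^\varsigma-\rho\varepsilon\vartheta\,\tilde U_k^\varsigma,\\
\eta_{k+1}^\varsigma&=(1-\rho q_{j,k}^\varsigma)\hat\eta_k^\varsigma-\rho\vartheta\,\hat U_k^\varsigma,\\
Q_{k+1}&=\hat Q_k+\rho\varepsilon^2\sum_\varsigma|\tilde U_k^\varsigma|^2(\varsigma-\tilde Q_k),
\end{aligned}\tag{5.8}$$

where

$$q_{j,k}^\varsigma=1+a^2-\epsilon_j\big(K_j+\varsigma\phi(\hat s_{j-1,k}/r_j)\big)\in[1,1+a^2].$$

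Also $\tilde Q_k=\hat Q_k+O(\varepsilon^2)$, because $|\hat h_{j+1,k}^\pm|^2\le\nu_{j+1}=\varepsilon^4$ when $j<n$.

By (3.1), $\rho(1+a^2)<2$. Thus $|1-\rho q_{j,k}^\varsigma|$ is bounded by a constant below one. Lemma 3.3(2) gives $\eta_k^\varsigma,\hat\eta_k^\varsigma=O(1)$ for $k\le N$, which proves the condition on $h_j^\pm$.

Lemma 3.3(3) shows that the increments of $U^\varsigma$ and $Q$ are $O(\varepsilon)$ and $O(\varepsilon^2)$, respectively, and that

$$\hat U_k^\varsigma-U_k^\varsigma=O(\iota_k\varepsilon),\qquad\hat Q_k-Q_k=O(\iota_k\varepsilon^2)\qquad(k\le N).\tag{5.9}$$

Since $T\varepsilon\to0$,

$$U_k^\varsigma,\hat U_k^\varsigma=1+o(1),\qquad Q_k,\hat Q_k=o(1)\qquad(k\le\min\{T,N\}).\tag{5.10}$$

This proves the claim if $N\le T$, so assume $N>T$.

**Step 3 (Two damping rates).** For $T\le k<N$, the induction hypothesis gives $\phi(\hat s_{j-1,k}/r_j)=1$, and hence $q_{j,k}^\varsigma=q_j^\varsigma$. Suppressing $\varsigma$, the vector $X_k=(U_k,\eta_k)$ satisfies $X_{k+1}=M\hat X_k$, where

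$$M=\begin{pmatrix}1-\rho\varepsilon\vartheta+\rho\varepsilon^2\vartheta^2&\rho a^2\varepsilon^2\vartheta\\-\rho\vartheta&1-\rho q_j\end{pmatrix}.$$

At $\varepsilon=0$, this matrix has the simple eigenvalues $1$ and $1-\rho q_j\in(-1,1)$. The eigenvalue $\zeta$ near $1$ satisfies $\zeta=M_{11}+M_{12}M_{21}/(\zeta-M_{22})$. Therefore

$$\zeta=1-\mathrm i\rho\varepsilon-\rho\varepsilon^2\Big(K_j+1-\frac{a^2}{q_j}\Big)+O(\varepsilon^3),\qquad|\zeta|^2=1-\rho\mu_j\varepsilon^2+O(\varepsilon^3).\tag{5.11}$$

The Euclidean norm of the coordinates in a normalized eigenbasis is equivalent to the usual norm, uniformly for small $\varepsilon$. In that norm $\|M\|=|\zeta|<1$. The second eigenvector tends to $(0,1)$. Hence the first component of $M^mX_T$ is $\zeta^m(U_T+o(1))$, uniformly in $m\ge0$.

Since $T\to\infty$, Lemma 3.3(4) and (5.10) now give

$$\hat U_k=\zeta^{k-T}(1+o(1)),\qquad\hat\eta_k=O(|\zeta|^{k-T})\qquad(T\le k\le N).$$

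This proves the condition on $u_j^\pm$. It also shows that $|\tilde U_k|^2=(1+o(1))|\zeta|^{2(k-T)}$ for $T\le k<N$.

Put $\tau_k=\rho\varepsilon^2(k-T)$. The difference of two positive geometric sequences starting at $1$ has constant sign. Summing them and using (5.11), we obtain

$$\rho\varepsilon^2\sum_{T\le k<N}\Big||\tilde U_k^\varsigma|^2-e^{-\mu_j^\varsigma\tau_k}\Big|=o(1).\tag{5.12}$$

**Step 4 (The counter).** Define

$$f(\tau,Q)=\sum_{\varsigma=\pm1}e^{-\mu_j^\varsigma\tau}(\varsigma-Q).$$

By (5.8), (5.9) and (5.12),

$$Q_{k+1}=Q_k+\rho\varepsilon^2f(\tau_k,Q_k)+\mathrm{err}_k,\qquad\sum_{T\le k<N}|\mathrm{err}_k|=o(1).$$

Let $\mathsf Q$ solve $\mathsf Q'=f(\tau,\mathsf Q)$ with $\mathsf Q(0)=0$. Explicitly,

$$\mathsf Q(\tau)=\int_0^\tau\big(e^{-\mu_j^+t}-e^{-\mu_j^-t}\big)\exp\Big(-\int_t^\tau\big(e^{-\mu_j^+v}+e^{-\mu_j^-v}\big)\,dv\Big)dt.$$

Since $1/\mu_j^++1/\mu_j^-\le1/2$,

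$$0\le\mathsf Q(\tau)\le G_j,\qquad\mathsf Q(\infty)\ge e^{-1/2}G_j>\tfrac35G_j.\tag{5.13}$$

The function $\mathsf Q''$ is integrable. Thus the values $\mathsf Q(\tau_k)$ satisfy the same Euler recursion with errors of total size $O(\varepsilon^2)$. The map $Q\mapsto Q+\rho\varepsilon^2f(\tau,Q)$ is nonexpansive for small $\varepsilon$, so

$$Q_k,\hat Q_k=\mathsf Q(\tau_k)+o(1)\qquad(T\le k\le N).$$

Now $D_jG_j=r_{j+1}$ and $\tau_{T_j}\to\infty$. Hence (5.13) proves the condition on $s_j$ in (5.6), as well as (5.7). This completes the induction.

**Step 5 (The variance).** Formulas (5.4) are invariant under negating every $s_j$ and exchanging the superscripts $+$ and $-$. The same argument therefore applies on $E_-$. The $s_n$-coordinate of $x_\infty$ is at least $r_{n+1}/2$ with probability at least $1/4$, and at most $-r_{n+1}/2$ with probability at least $1/4$. This gives (5.5). $\square$

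**Theorem 5.5 (Lower bound).** *Under Assumption 3.1, for every modulus $\omega$ and all $\sigma,D>0$,*

$$\mathrm{SD}_\omega(\sigma,D)\ge cR_\omega(\lambda\sigma,cD).\tag{5.14}$$

*If $\int_0^1r\,\omega(r)^{-2}dr<\infty$, then also*

$$\mathrm{SD}_\omega(\sigma,D)\ge\tfrac16R_\omega(0,c_\ell D),\tag{5.15}$$

*where $c_\ell>0$ depends only on $\ell=\lambda L$. Both bounds are witnessed by finite-dimensional variational inequalities over a subspace, with a $C^\infty$ operator, a feasible starting point, and additive Gaussian noise in one coordinate.*

*Proof.* Let $R=R_\omega(\sigma,cD)$ and $n=\lfloor\log_2(R/\sigma)\rfloor$. Since $r_j\le2^{j-1}\sigma$, inequalities (2.4) and (5.3) give

$$\|x_0\|^2\le C\int_\sigma^{2^n\sigma}\frac{r\,dr}{\omega(r)^2}\le Cc^2D^2.$$

Choose $c\le c_*/6$ with $Cc^2\le1$. For small $\nu$, the instance satisfies Assumption 2.1. Since $r_{n+1}\ge c_*R/2$, inequality (5.5) proves (5.14).

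For (5.15), put $c_\ell=(4C_\ell)^{-1/2}$ and $R=R_\omega(0,c_\ell D)$. Convergence of the integral and (2.4) imply $r/\omega(r)\to0$ as $r\downarrow0$. Run the construction with a noise level $\sigma'\le\sigma$ so small that

$$C^{(1)}\frac{r_1^2}{\omega(r_1)^2}\le\frac{D^2}2,\qquad2r_1\le R.$$

Choose $n$ with $R/2<r_{n+1}\le R$. By (2.4), the terms with $j\ge2$ in (5.3) sum to at most $2C_\ell c_\ell^2D^2=D^2/2$. Thus $\|x_0\|\le D$, and (5.5) gives a standard deviation of at least $R/(2\sqrt8)>R/6$. $\square$

## 6. The Smoothness Threshold

**Corollary 6.1 (Necessary and sufficient condition).** *Under Assumption 3.1, for every modulus $\omega$ and every $D>0$,*

$$\lim_{\sigma\downarrow0}\mathrm{SD}_\omega(\sigma,D)=0\quad\Longleftrightarrow\quad\int_0^1\frac{r\,dr}{\omega(r)^2}=\infty.$$

*If the integral is finite, $\mathrm{SD}_\omega(\sigma,D)$ has a positive lower bound depending only on $\omega$, $D$ and $\lambda L$.*

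*Proof.* If the integral diverges, (2.1) gives $R_\omega(t,CD)\to0$ as $t\downarrow0$, and Theorem 4.3 applies. Otherwise use (5.15). $\square$

**Corollary 6.2 (Standard moduli).** *Let Assumption 3.1 hold and let $H,D>0$.*

1. *If $\omega(r)=\min\{Hr,2\}$, then for all sufficiently small $\sigma$,*
$$c\lambda\sigma\,e^{cH^2D^2}\le\mathrm{SD}_\omega(\sigma,D)\le C\lambda\sigma\,e^{CH^2D^2}.$$
2. *If $\omega(r)=\min\{Hr^\alpha,2\}$ with $0<\alpha<1$, then for all $\sigma>0$, with constants that also depend on $\alpha$,*
$$\mathrm{SD}_\omega(\sigma,D)\asymp\lambda\sigma+\min\{D,(HD)^{1/(1-\alpha)}\}.$$
3. *If $\omega(r)=r\log^p(1/r)$ near zero, with $p\ge0$, then $\mathrm{SD}_\omega(\sigma,D)\to0$ as $\sigma\downarrow0$ exactly when $p\le1/2$.*

*Proof.* In part 1, $R_\omega(t,D)=te^{H^2D^2}$ as long as this value is at most $2/H$.

In part 2, let $\Phi(R)=\int_0^Rr\,\omega(r)^{-2}dr$. Then $\Phi(R)\asymp H^{-2}R^{2-2\alpha}+R^2$, and $\Phi(bR)\ge b^{2-2\alpha}\Phi(R)$ for $b\ge1$. Solving $\Phi(R)=\Phi(t)+D^2$ gives $R_\omega(t,D)\asymp t+\min\{D,(HD)^{1/(1-\alpha)}\}$.

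Theorems 4.3 and 5.5 now give parts 1 and 2. In part 3, the substitution $v=\log(1/r)$ turns the integral in Corollary 6.1 into $\int^\infty v^{-2p}\,dv$. $\square$

**Remark 6.3 (Larger batches).** Multiplying every batch size by an integer $m$ amounts to using an averaged oracle of variance $\sigma^2/m$. Averaging preserves Gaussian noise, so both theorems hold with $\sigma/\sqrt m$ and unchanged constants. For a Hölder class with $\alpha<1$, no batch multiplier guarantees agreement of independent runs below the level in Corollary 6.2(2).

**Remark 6.4 (The examples must depend on the noise).** Lipschitz continuity alone bounds (4.2) by $\|e_k^y\|+2\ell\min\{\|y_k-\bar y\|,\|\bar d\|\}$. The middle term of (4.4) can therefore be replaced by $C\min\{t_k^2,\|\bar d_k\|^2\}$. For every $T$, this gives

$$\sup_kt_k^2\le C^{T+1}\sigma^2+C\sum_{k\ge T}\|\bar d_k\|^2.$$

Thus the variance vanishes with $\sigma$ on each fixed problem. Corollary 6.1 decides whether the required noise level can be prescribed from $L$, $\omega$ and $D$.

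**Remark 6.5 (Role of infeasible evaluations).** On $Z$, the projected operator in our examples is the direct sum of a scalar map in $s_0$ and a map in the other coordinates. The projected extragradient method, started at the same feasible point, evaluates $V$ only on $Z$. Its noise therefore never leaves $s_0$. On these instances, the amplification comes from the evaluations that FBF makes outside the feasible set.

## 7. Conclusion

**Summary of contributions.** Under the parameter conditions of [8, Theorem 4.8], the worst-case spread of the solution selected by DI-SRIFBF is governed by the integral (2.1). The convergence theorem can be strengthened to dimension-free concentration as the noise vanishes exactly when that integral diverges at zero. When it converges, no admissible relaxation, summable inertia or batch schedule removes the positive lower bound.

**Future directions.** Our bounds do not match in their dependence on $\lambda L$ as $\lambda L\to0$. The examples use nine dimensions for each doubling of the displacement, and we do not know whether the same threshold holds in a fixed dimension. Nonsummable inertia and adaptive batch sizes are not covered.
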